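\documentclass[11pt,a4paper,onecolumn]{article}
\usepackage[left=1.8cm,right=1.8cm,top=1.8cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}

\newcommand{\mA}{{\bm A}}
\newcommand{\vb}{{\bm b}}
\newcommand{\vx}{{\bm x}}
\newcommand{\At}{\widetilde{\mA}}
\newcommand{\xt}{\widetilde{\vx}}
\newcommand{\gG}{\mathcal G}
\newcommand{\gV}{\mathcal V}
\newcommand{\gE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\sC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\Pd}{\Psi_{\rm d}}
\newcommand{\Ps}{\Psi_{\rm s}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tT}{\widetilde\Theta}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Cut Formula for Solving Consistent Linear Equations\\ on Quantum Networks}
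\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how long an $N$-node quantum network needs to give every node $n$ copies of the solution state of a consistent linear equation whose rows are stored at the nodes. Links have limited capacity, local computation is free, the network and conditioning parameters are known, and the solution has norm at most one. An explicit cut quantity $\Psi$ combines the topology with the placement of the row weights. Under two nondegeneracy conditions on these weights, we construct a protocol with shared randomness that takes $\tO((n+\Delta)\Psi)$ rounds, where $\Delta$ is the largest total link capacity at a node. The dimension enters only through logarithms. If nodes may hold blocks of rows, the dimension is polynomially large, and $nN$ exceeds a constant, then every quantum protocol needs $\Omega(n\Psi)$ rounds, even with prior entanglement. In this regime, the optimal time is determined up to polylogarithmic factors on every bounded-degree network, and on every network when $n\ge\Delta$. For equal weights and a scaled condition number $2\le\kappa\le\sqrt N$, one copy per node takes $\tT(\kappa N)$ rounds on a ring, $\tT(\kappa^{2-2/D}N^{1/D})$ on a torus of dimension $D\ge2$, and $\tT(\kappa^2)$ on an expander. A time-independent flow of swaps and local dissipators, with auxiliary memory and a prescribed initial state, attains the same upper bound.
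\end{abstract}

\section{Introduction}
\label{sec:introduction}

In many estimation and learning problems, the rows of a linear equation are collected at different places, and each place needs the solution. Classical network solvers alternate local projections with exchanges between neighbors, in discrete time \cite{MLM2015} or as continuous flows \cite{SAH2017}. When a message can hold an entire vector, the best rates of gradient methods are governed by the conditioning and by the diameter or spectral gap of the graph \cite{Scaman2017}. Giving the answer to every node then adds little cost, since a vector can be copied.

Quantum linear-system algorithms store an $m$-dimensional solution in $O(\log m)$ qubits \cite{HHL2009}. Coherent methods prepare one such state with a number of queries that is essentially linear in the condition number \cite{LinTong2020,Costa2022,Dalzell2024}, and the dissipative solver of Shang mixes in a time quadratic in it \cite{Shang2026}. For distributed data, Montanaro and Shao show that preparing one solution state at a coordinator can require exponentially less communication than classical sampling from the solution \cite{MS2022}. Matsushita extends this approach to regularized regression \cite{Matsushita2025}, and Shen, Zhu, and Liu give a variational solver for a network of processors \cite{Shen2026}.

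Jiang, Ren, Wang, and Shi consider a stronger goal, in which every node ends up with its own copy of the solution state \cite{JRWS2026}. They combine swaps between neighbors with local pumping. For a unique solution, they prove convergence of the whole network to the product solution state. They also analyze how the rate of this flow depends on topology, row placement, and edge rates. Their analysis concerns one family of dynamics, and it leaves open how fast a given network can reach this goal by any means. The single-copy results do not settle the question, because an unknown state cannot be cloned and all copies compete for the same links.

We answer this question for consistent, high-dimensional equations with blocks of rows at the nodes. On bounded-degree networks, the optimal time equals an explicit maximum over cuts, up to polylogarithmic factors. The guarantee holds graph by graph and for each placement of the row weights, in the spirit of universal optimality in classical distributed computing \cite{HWZ2021}. The paper makes three contributions, all under the assumptions of Section~\ref{sec:setup}.

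\begin{itemize}
\item We construct a solver in which many independent quantum walks share the links. Each walk runs on a random tree, whose edge weights keep the probability of finding the walk on any edge small at all times. A link therefore needs room only for the few walks that occupy it in a typical branch of the superposition. The solver gives each node $n$ copies in $\tO((n+\Delta)\Psi)$ rounds, in every dimension and for blocks of any size.

\item We prove that every protocol needs $\Omega(n\Psi)$ rounds when blocks of rows are allowed and both the dimension and $nN$ are large enough. For equal weights, the two bounds show that the isoperimetry of the network sets the exponent of the condition number. For $\kappa\le\sqrt N$, the exponent is $1$ on rings and two-dimensional tori, $4/3$ on three-dimensional tori, and $2$ on expanders. In particular, the linear dependence available for one copy is impossible on expanders in this range.

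\item We show that time-independent flows of swaps and local dissipators obey the same lower bound, up to the size of the swapped registers, once $n\Psi$ exceeds a constant. With auxiliary memory and a prescribed initial state, they also attain the upper bound.
\end{itemize}

Several ingredients come from earlier work. The walk is a product of two reflections \cite{Szegedy2004}. We analyze it through electric networks as in \cite{Belovs2013}, with vector-valued amplitudes in the spirit of \cite{JZ2023}. Charging a quantum algorithm by its occupation probabilities is the idea of quantum Las Vegas complexity \cite{BY2023,BJY2023}. Distributed quantum walks have been used to reduce message counts \cite{LLMR2025,DMP2026}; in \cite{DMP2026}, a message sent in superposition over many links counts once. Here each link is charged for all the capacity reserved on it, which is why we need an occupation bound on every edge. We also use congestion-preserving random trees \cite{Racke2008,AF2009} and short multicommodity flows \cite{LR1999}. The lower bound uses a clock construction as in \cite{HHL2009} and a discrepancy-based direct product argument of the kind developed in \cite{Sherstov2012}.

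\textit{Notation:}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\succeq$ for the semidefinite order, and $B^+$ for the pseudoinverse. For numbers $\gamma_k$ indexed by nodes, $\gamma(S)=\sum_{k\in S}\gamma_k$. The symbols $\tO$ and $\tT$ hide fixed powers of $\log(dnN\Delta\Gamma/\varepsilon)$, with the parameters defined below. Logarithms without a subscript have base $e$.

\section{Problem Setup and Protocol Construction}
\label{sec:setup}

\subsection{Equation Encoding and Conditioning}

Each node $k\in\gV=\{1,\ldots,N\}$, $N\ge2$, holds a block $\mA_k\vx=\vb_k$ of equations in $\vx\in\sC^m$. A block may have any number of rows, including none. We use the homogeneous encoding of \cite{JRWS2026}, where each block is a single row. Put $d=m+1$ and $\At_k=[\mA_k,-\vb_k]$, and let $\Pi_k$ be the orthogonal projector onto the range of $\At_k^\dagger$. Let $\Pi_\cN$ project onto $\cN=\bigcap_k\ker\Pi_k$, and put $\Pi_\cN^\perp=I-\Pi_\cN$.

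For a consistent equation with minimum-norm solution $\vx^\star$, the target is
\begin{equation}
\xt=\frac{(\vx^\star,1)}{\sqrt{1+\|\vx^\star\|^2}},
\qquad\text{and}\qquad
\Pi_\cN\ket d=\frac{\ket{\xt}}{\sqrt{1+\|\vx^\star\|^2}}.
\label{eq:target}
\end{equation}
The second identity holds because $\cN$ is the orthogonal sum of $\mathrm{span}\{\xt\}$ and a subspace orthogonal to $\ket d$.

Conditioning is described by weights $\gamma_k\ge0$ and a gap $\mu>0$. We call an equation \emph{admissible} if it is consistent and
\begin{equation}
\|\vx^\star\|\le1,\qquad
Q=\sum_{k=1}^N\gamma_k\Pi_k\succeq\mu\,\Pi_\cN^\perp.
\label{eq:admissible}
\end{equation}
Here $Q$ is the penalty operator of \cite{JRWS2026}. For example, if $\gamma_k\ge\|\At_k\|^2$, then $\mu$ can be the square of the smallest nonzero singular value of the stacked augmented matrix. The total weight and the scaled condition number are
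\[
\Gamma=\gamma(\gV),\qquad \kappa=\sqrt{\Gamma/\mu}.
\]
Only the ratios $\gamma_k/\mu$ matter in \eqref{eq:admissible}. We take them to be rational and scale $\gamma_k$ and $\mu$ to integers. Throughout, we assume the nondegeneracy conditions
\begin{equation}
\max_k\gamma_k\le\Gamma/2,\qquad \mu\le\Gamma/4.
\label{eq:nondegenerate}
\end{equation}

\subsection{Communication Model and Cut Formula}

The nodes form a connected graph $\gG=(\gV,\gE)$ with positive integer capacities $c_e$. Let $c(S,S')$ be the total capacity between disjoint sets $S$ and $S'$, and let $c(\partial S)=c(S,\gV\setminus S)$. The maximum weighted degree and the edge expansion are
\[
\Delta=\max_kc(\partial\{k\}),\qquad
h=\min_{0<|S|\le N/2}\frac{c(\partial S)}{|S|}.
\]

In one round, each node applies an arbitrary local channel, which may depend on its rows. Each edge $e$ then carries $c_e$ qubits in each direction. The graph, the capacities, and the parameters $\gamma_k,\mu,d$ are public, and the nodes share classical randomness. After the last round and a final local channel, each node outputs $n$ registers of dimension $d$.

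A protocol has error $\varepsilon$ if, for every admissible equation, its joint output is within trace distance $\varepsilon$ of $\proj{\xt}^{\otimes nN}$. For $n=1$, this is the full-network criterion of \cite{JRWS2026}. Let $T^\star(n,\varepsilon)$ be the least positive number of rounds of a protocol with error $\varepsilon$.

Two cut quantities control $T^\star$. The \emph{delivery term} is
\begin{equation}
\Pd=\max_{X\subsetneq\gV:\ \gamma(X)\ge\mu}\ \frac{N-|X|}{c(\partial X)}.
\label{eq:delivery}
\end{equation}
A set of weight at least $\mu$ may hold the entire equation, and must then supply every other node. The \emph{solving term} is
\begin{equation}
\Ps=\max_{(X,S,S')}\
\frac{N}{c(\partial X)+c(S,S')\sqrt{(\mu-\gamma(X))/\gamma(S)}},
\label{eq:solving}
\end{equation}
where $(X,S,S')$ ranges over the partitions of $\gV$, with $X$ possibly empty, such that
\[
0<\mu-\gamma(X)\le\gamma(S)\le\gamma(S').
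\]
For $X=\emptyset$, this term charges each copy $\sqrt{\gamma(S)/\mu}$ crossings of the cut. A nonempty $X$ describes poorly connected nodes that provide part of the gap. A protocol must either use their links or work with the remaining gap $\mu-\gamma(X)$. The cut formula is
\begin{equation}
\Psi=\max\{\Pd,\Ps\}.
\label{eq:psi}
\end{equation}
One side of every cut has weight at least $\mu$, and all data in \eqref{eq:solving} are integers. Therefore
\begin{equation}
1/\Delta\le1/h\le\Psi\le N\sqrt\Gamma.
\label{eq:psi-range}
\end{equation}

\subsection{Quantum Walk on a Weighted Tree}
\label{sec:walk}

We first describe how one walker prepares one copy. Let $\cT$ be a tree with \emph{terminals} placed on some of its vertices, including all leaves. Several terminals may share a vertex. One terminal, labeled $0$, is the source and has mass $\omega_0=1$. Each other terminal is labeled by a node $k$ and has a mass $\omega_k\ge1$. Deleting an edge $f$ splits the terminals into two groups $Y_f$ and $Y_f'$. We give $f$ the weight
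\begin{equation}
w_f=\sqrt{\min\{\omega(Y_f),\omega(Y_f')\}}\ \ge1.
\label{eq:edge-weight}
\end{equation}
Fix an integer time scale $\tau$ such that
\begin{equation}
\sum_{f\in\cT}w_f\le\tau,\qquad \sum_k\omega_k\le\tau^2.
\label{eq:scale}
\end{equation}

For each terminal $k$, including the source, attach a pendant edge $f_k$ of weight $\omega_k/\tau$, ending at a new vertex $k^*$. At $0^*$, attach a further edge $s$ of weight $\tau$, ending at a new vertex $o$. Let $F$ be the edge set of the enlarged tree. A state $\psi\in\sC^F\otimes\sC^d$ has a component $\psi_f\in\sC^d$ on each edge.

With $w(v)=\sum_{f\ni v}w_f$, define the vertex projectors
\[
P_v=
\begin{cases}
\proj{f_k}\otimes(I-\Pi_k), & v=k^*,\ k\ne0,\\
\proj{\chi_v}\otimes I, & \text{otherwise},
\end{cases}
\qquad
\ket{\chi_v}=\sum_{f\ni v}\sqrt{\frac{w_f}{w(v)}}\,\ket f.
\]
Color the vertices alternately $+$ and $-$, giving $o$ the color $+$. Let $P_\pm$ be the sum of the projectors of each color. The reflections, the walk, and the initial state are
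\[
R_\pm=2P_\pm-I,\qquad W=R_-R_+,\qquad \psi^0=\ket s\otimes\ket d.
\]
For a positive integer $\nu$, define the filter
\[
g(z)=\Bigl(\frac1{22\tau}\sum_{t=0}^{22\tau-1}z^t\Bigr)^{\nu}=\sum_tg_tz^t.
\]

\begin{lemma}
\label{lem:walk}
Every state $\psi$ obtained from $\psi^0$ by a product of the reflections $R_\pm$ satisfies
\begin{equation}
\|\psi_f\|^2\le\frac{49\,w_f}{\tau}\qquad\text{for every edge $f$ of }\cT.
\label{eq:occupation}
\end{equation}
If $\sum_{k\ne0}\omega_k\Pi_k\succeq\Pi_\cN^\perp$, then for some $\theta\in[1/3,1]$,
\begin{equation}
\bigl\|(g(W)\psi^0)_s-\theta\,\Pi_\cN\ket d\bigr\|\le2^{-\nu}.
\label{eq:filter}
\end{equation}
\end{lemma}

To apply the filter, the walker carries a counter prepared in $\sum_t\sqrt{g_t}\ket t$. It runs for $22\tau\nu$ steps, and in branch $t$ only the first $t$ steps apply $W$. We then test whether the walker is on $s$ with its counter in the initial state. A positive outcome leaves the vector $(g(W)\psi^0)_s$. For $\nu\ge5$, equations \eqref{eq:target}, \eqref{eq:admissible}, and \eqref{eq:filter} show that the test succeeds with probability at least $1/25$. The resulting state is within $9\cdot2^{-\nu}$ of $\ket{\xt}$.

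\subsection{Multiplexed Quantum Solver}
\label{sec:solver}

The solver first discards the rows of some poorly connected nodes and renormalizes the other weights. This step resembles the trimming used in expander decompositions \cite{SW2019}. Put
\[
\varphi(u)=\min\{u,\sqrt u\},\qquad \Psi'=4(1+\log\mu)\Psi.
\]

\begin{lemma}
\label{lem:trim}
There are numbers $u_k\ge0$, depending only on the public data, such that $\sum_ku_k\Pi_k\succeq\Pi_\cN^\perp$ for every admissible equation. They satisfy $\sqrt{u(\gV)}\le2\Delta\Psi'$ and
\begin{equation}
N\varphi(u(S))+|S|\le\Psi'\,c(\partial S)
\qquad\text{whenever } u(S)\le u(\gV)/2.
\label{eq:trim}
\end{equation}
\end{lemma}

We use two known routing results.
\begin{itemize}
\item[(R1)] There is a distribution on spanning trees of $\gG$ with the following property. Let $S_e$ be one side of the cut obtained by deleting a tree edge $e$. For every $e\in\gE$, the variable that equals $c(\partial S_e)$ if $e$ is in the tree, and $0$ otherwise, has mean $O(c_e\log^2N)$. This is the spanning-tree form of R\"acke's theorem \cite{Racke2008}; see \cite[Theorem~6 and Section~4.5]{AF2009}.
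\item[(R2)] All pairs of nodes can simultaneously exchange $\Omega(h/(N\log N))$ units of flow within the capacities, on paths of length $O(\Delta h^{-1}\log N)$ \cite[Theorem~18]{LR1999}.
\end{itemize}

For a sufficiently large absolute constant $C$, set
\begin{equation}
\begin{gathered}
J=\lceil100\log(4nN/\varepsilon)\rceil,\qquad
\ell=8\log(4dnNJ/\varepsilon),\qquad
\nu=\lceil\log_2(36nN/\varepsilon)\rceil,\\
Z=C\ell\Psi'\log^2N,\qquad
\tau=\lceil4(nJ+\Delta)Z\rceil.
\end{gathered}
\label{eq:parameters}
\end{equation}
Each node $j$ launches $J$ walkers for each of its output registers. The tree of each walker is drawn independently from the shared randomness, as follows.
\begin{enumerate}
\item Choose a uniform node $j'$, and a path from $j$ to $j'$ with probability proportional to its flow in (R2). The path is trivial if $j'=j$.
\item Choose a spanning tree from (R1), and attach a separate copy of the path to it at $j'$. Place the source at the start of the path.
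\item Independently for each node $k$, with probability $\min\{1,\ell u_k\}$, place a terminal of mass $\omega_k=\max\{1,\ell u_k\}$ at vertex $k$ of the spanning tree.
\item Let $\cT$ be the smallest subtree containing all terminals. Discard the walker if \eqref{eq:scale} fails.
\end{enumerate}

Each vertex of $\cT$ is hosted by the node of which it is a copy. The added vertices are hosted with their terminals, so the edge $s$ lies inside node $j$. Before $R_\pm$ is applied, the component on each edge is moved to the host of its endpoint of color $\pm$. The reflection is then local and uses only the rows of that host.

To make these moves, a node coherently packs the departing walkers into one list of fixed length for each link. Finally, each output register receives the state of the first of its $J$ walkers that passes the test.

\section{Optimal Time and Topology Analysis}
\label{sec:main}

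\subsection{Upper and Lower Bounds}

By \eqref{eq:occupation} and \eqref{eq:trim}, only $O(c_e)$ walkers are expected on a link $e$ at any step. Short lists therefore suffice, and each step takes polylogarithmically many rounds.

\begin{theorem}
\label{thm:upper}
Assume \eqref{eq:nondegenerate}. For every network, every dimension $m$, every $n\ge1$, and every $\varepsilon\in(0,1/3]$, the multiplexed solver has error $\varepsilon$ and gives
\[
T^\star(n,\varepsilon)=\tO\bigl((n+\Delta)\Psi\bigr).
\]
\end{theorem}

Theorem~\ref{thm:upper} includes the case of one row per node. The converse uses blocks of rows and a large dimension. Some condition on the dimension is necessary, since for small $m$ the nodes can compute the solution classically and broadcast it.

\begin{theorem}
\label{thm:lower}
Assume \eqref{eq:nondegenerate}. Suppose that $nN$ exceeds an absolute constant and that $m\ge nN\sqrt\Gamma$. For every network and every $\varepsilon\le1/3$,
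\[
T^\star(n,\varepsilon)=\Omega(n\Psi).
\]
The bound holds for equations with a unique solution, and even if the nodes share arbitrary entanglement independent of the equation.
\end{theorem}

Under the assumptions of Theorem~\ref{thm:lower}, we obtain
\begin{equation}
T^\star(n,\varepsilon)=\tT(n\Psi)\qquad\text{whenever }\Delta=O(n).
\label{eq:law}
\end{equation}
This covers one copy per node on all bounded-degree networks, and $n\ge\Delta$ copies per node on all networks.

Thus $1/\Psi$ measures the number of copies that the network can produce per node and per round. By \eqref{eq:delivery} and \eqref{eq:solving}, it is a minimum of linear functions of the capacities. Maximizing it over real capacities with a fixed total is therefore a linear program, with one constraint for each set or partition. This program plays the role of the edge-rate design in \cite{JRWS2026} when the solver is also free to vary.

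\subsection{Rings, Tori, and Expanders}

For equal weights, the cut formula reduces to an isoperimetric quantity. Let $\kappa^2\ge4$ be an integer, and take $\gamma_k=\kappa^2$ and $\mu=N$. The gap condition in \eqref{eq:admissible} becomes $N^{-1}\sum_k\Pi_k\succeq\kappa^{-2}\Pi_\cN^\perp$. Define
\[
\mathcal I(r)=\max_{r\le|S|\le N/2}\frac{\kappa\sqrt{N|S|}}{c(\partial S)}.
\]

\begin{proposition}
\label{prop:uniform}
For equal weights,
\begin{equation}
\max\Bigl\{\frac1h,\ \mathcal I\Bigl(\frac N{\kappa^2}\Bigr)\Bigr\}
\le\Psi\le
\max\Bigl\{\frac1h,\ \sqrt2\,\mathcal I\Bigl(\frac N{2\kappa^2}\Bigr)\Bigr\}.
\label{eq:uniform}
\end{equation}
With unit capacities and under the assumptions of Theorem~\ref{thm:lower}, $T^\star(1,\varepsilon)$ is given by Table~\ref{tab:topologies}, up to polylogarithmic factors.
\end{proposition}

\begin{table}[h]
\centering
\caption{Optimal number of rounds for one copy per node and equal weights.}
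\label{tab:topologies}
\begin{tabular}{lll}
\toprule
Topology & $2\le\kappa\le\sqrt N$ & $\kappa\ge\sqrt N$\\
\midrule
Ring & $\kappa N$ & $\kappa N$\\
Two-dimensional torus & $\kappa\sqrt N$ & $\kappa\sqrt N$\\
Torus of fixed dimension $D\ge3$ & $\kappa^{2-2/D}N^{1/D}$ & $\kappa\sqrt N$\\
Bounded-degree expander & $\kappa^2$ & $\kappa\sqrt N$\\
\bottomrule
\end{tabular}
\end{table}

For comparison, eigenstate filtering \cite{LinTong2020} prepares one copy with $\tO(\kappa)$ superposed queries to the nodes. Reserving a spanning tree for every query of every copy sends $\tT(\kappa N)$ qubits over each of its links. Among the graphs in Table~\ref{tab:topologies}, only the ring requires that many rounds.

The flow of \cite{JRWS2026}, with unit pumping rates, has marginal rate at most $1/(2\kappa^2)$ at every swap gain when $\kappa$ is computed from the exact gap \cite[Theorem~2]{JRWS2026}. Table~\ref{tab:topologies} shows where a quadratic dependence of this kind can be avoided for block equations. It can on rings and tori. On expanders with $\kappa\le\sqrt N$, no solver avoids it: a group of about $N/\kappa^2$ nodes may hold all the information, and it has only $O(N/\kappa^2)$ links.

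\section{Autonomous Swap-Flow Solver}
\label{sec:flow}

We now return to time-independent dynamics. Each node has a finite-dimensional memory, which contains its output registers, and several \emph{ports} of $\beta$ qubits each. An edge $e$ carries $2c_e$ pairs of ports, with one port of each pair at either end. A \emph{swap flow} is an evolution
\begin{equation}
\dot\rho=\sum_{p}(U_p\rho U_p-\rho)+\sum_{k=1}^N\cD_k^{(k)}(\rho),
\label{eq:flow}
\end{equation}
where $U_p$ swaps the ports of pair $p$. The Lindblad generator $\cD_k$ acts on node $k$ and depends only on its rows and the public data. The initial state does not depend on the equation.

\begin{proposition}
\label{prop:flow}
Assume \eqref{eq:nondegenerate}, and let $\varepsilon\in(0,1/3]$.
\begin{enumerate}
\item[(a)] There is a swap flow whose output has error at most $\varepsilon$ at all times $t\ge t_0$, where $t_0=\tO((n+\Delta)\Psi)$. It has $\beta=3$, a separable initial state, and unit-rate dissipators $\cD_k=\Phi_k-\mathrm{id}$, with each $\Phi_k$ a channel.
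\item[(b)] Suppose that the assumptions of Theorem~\ref{thm:lower} hold and that $n\Psi$ exceeds an absolute constant. If a swap flow has error at most $1/3$ at time $t$, then $t=\Omega(n\Psi/\beta)$, however strong its local generators are.
\end{enumerate}
\end{proposition}

The proof of (b) only counts swaps. It therefore also applies when one register serves as all the ports of a node, as in \cite{JRWS2026}. The flow in (a) needs more local resources than the flow of \cite{JRWS2026}, which uses one register per node and converges from every initial state when the solution is unique.

\section{Conclusions}

For consistent, high-dimensional block equations, the cut formula \eqref{eq:psi} gives the time needed to supply every node with solution states. It is tight up to polylogarithmic factors when the degree is bounded or each node requests at least $\Delta$ copies. Independent quantum walks sharing the links attain it, and so does an autonomous flow with auxiliary memory. The dependence on the condition number ranges from linear to quadratic according to the isoperimetry of the network. These results concern communication only and do not bound local gate counts. Matching bounds remain open for inconsistent equations, for one row per node, and for few copies on networks of large degree.

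\appendix
\section{Proofs of Main Results}

\subsection{Proof of Lemma~\ref{lem:walk}}
\begin{proof}
\emph{Potentials.} For $a\in\sC^F\otimes\sC^d$, put $V_f=a_f/\sqrt{w_f}$. Put $V_{k^*}=(I-\Pi_k)V_{f_k}$ for $k\ne0$, and $V_v=\sum_{f\ni v}w_fV_f/w(v)$ at all other vertices. The definition of $P_v$ gives
\begin{equation}
H(a):=\|(I-P_+)a\|^2+\|(I-P_-)a\|^2
=\sum_v\sum_{f\ni v}w_f\|V_f-V_v\|^2.
\label{eq:energy}
\end{equation}
A path starting with $s$ uses $f_0$, edges of $\cT$, and at most one further pendant edge. Since $1/w_f\le w_f$ on $\cT$, the sum of $1/w_f$ along the path is at most $1/\tau+3\tau\le4\tau$. Each edge occurs in two terms of \eqref{eq:energy}. Cauchy--Schwarz and \eqref{eq:scale} thus give
\begin{equation}
\|V_f-V_s\|^2\le8\tau H(a)\quad(f\in F),\qquad
\sum_{f\in F}w_f\le3\tau.
\label{eq:potential}
\end{equation}

\emph{A conserved quantity.} Let $\Xi=P_--P_+$. Its square commutes with $P_+$ and $P_-$, so both reflections preserve $\|\Xi\psi\|$. Since $P_+\psi^0=\psi^0$,
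\[
\|\Xi\psi^0\|^2=\|(I-P_-)\psi^0\|^2=\frac{1/\tau}{\tau+1/\tau}\le\frac1{\tau^2}.
\]
For a state $\psi$ as in the lemma, write $\psi=a+a'$ with $a=P_+\psi$. Then $\Xi\psi=P_-a'-(I-P_-)a$ is an orthogonal sum, and $P_+a'=0$. Consequently,
\begin{equation}
H(a)\le\tau^{-2},\qquad \sum_v\|P_va'\|^2\le\tau^{-2}.
\label{eq:split}
\end{equation}

\emph{Occupation.} The potentials of $a$ satisfy $\|V_s\|\le\tau^{-1/2}$. By \eqref{eq:potential} and \eqref{eq:split},
\[
\|a_f\|\le(1+\sqrt8)\sqrt{w_f/\tau}\le4\sqrt{w_f/\tau}.
\]
For $a'$, define the currents $\eta_f=\sqrt{w_f}\,a'_f$. At every vertex $v$ of $\cT$,
\[
\Bigl\|\sum_{f\ni v}\eta_f\Bigr\|=\sqrt{w(v)}\,\|P_va'\|.
\]
Fix an edge $f$ of $\cT$. Let $Y$ be the vertex set of the component of $\cT-f$ with the smaller terminal mass, which is $w_f^2$. Add the vertex sums over $v\in Y$, each signed by the color of $v$. Edges inside $Y$ cancel, leaving $f$ and the pendant edges of the terminals in $Y$. Since $\sum_{v\in Y}w(v)\le3\tau$ by \eqref{eq:scale}, Cauchy--Schwarz and \eqref{eq:split} give
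\[
\|\eta_f\|
\le\sum_{k\text{ in }Y}\sqrt{\frac{\omega_k}{\tau}}\,\|a'_{f_k}\|
+\sum_{v\in Y}\sqrt{w(v)}\,\|P_va'\|
\le\frac{w_f+\sqrt3}{\sqrt\tau}.
\]
As $w_f\ge1$, this yields $\|a'_f\|\le3\sqrt{w_f/\tau}$. Adding the bounds for $a_f$ and $a'_f$ proves \eqref{eq:occupation}.

\emph{Spectral gap.} Suppose that $\hat Q=\sum_{k\ne0}\omega_k\Pi_k\succeq\Pi_\cN^\perp$. Then $\ker\hat Q=\cN$. By \eqref{eq:energy}, the ranges of $P_+$ and $P_-$ intersect in
\[
\cK=\Bigl\{\sum_{f\in F}\sqrt{w_f}\,\ket f\otimes\zeta:\ \zeta\in\cN\Bigr\}.
\]
For an arbitrary vector $a$ with potentials $V$, put $\xi=\Pi_\cN^\perp V_s$. Define $z_0=-\xi$ and $z_k=\omega_k\Pi_k\hat Q^+\xi$ for $k\ne0$. Then
\[
\sum_kz_k=0,\qquad
\sum_k\frac{\|z_k\|^2}{\omega_k}=\|\xi\|^2+\langle\xi,\hat Q^+\xi\rangle\le2\|\xi\|^2.
\]
For each $k\ne0$, send $z_k$ along the path from $o$ to $k^*$, and let $\iota_f$ be the total flow on $f$. On an edge of $\cT$, this flow equals, up to sign, the sum of the $z_k$ on either side. Using the lighter side gives $\|\iota_f\|^2\le2w_f^2\|\xi\|^2$. Summing over $\cT$, the pendant edges, and $s$, we get
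\[
\sum_{f\in F}\frac{\|\iota_f\|^2}{w_f}\le(2\tau+2\tau+1/\tau)\|\xi\|^2\le5\tau\|\xi\|^2.
\]
Let $f^-$ and $f^+$ be the endpoints of $f$, with $f^-$ closer to $o$. Since $V_o=V_s$ and $\langle z_k,V_{k^*}\rangle=0$ for $k\ne0$,
\[
\|\xi\|^2=\sum_{k\ne0}\langle z_k,V_o-V_{k^*}\rangle
=\sum_{f\in F}\langle\iota_f,V_{f^-}-V_{f^+}\rangle
\le\sqrt{5\tau}\,\|\xi\|\sqrt{2H(a)}.
\]
Thus $\|\xi\|^2\le10\tau H(a)$. Compare $a$ with the element of $\cK$ given by $\zeta=\Pi_\cN V_s$. By \eqref{eq:potential},
\begin{equation}
\mathrm{dist}(a,\cK)^2\le\sum_{f\in F}w_f\|V_f-V_s+\xi\|^2\le108\,\tau^2H(a).
\label{eq:poincare}
\end{equation}

\emph{Filtering.} The range of $P_+$ is invariant under $\Xi^2$, and $\langle a,\Xi^2a\rangle=H(a)$ on it. Also $(W-I)^\dagger(W-I)=4\Xi^2$. Let $\Pi_\cK$ project onto $\cK$. By \eqref{eq:poincare}, $\psi^0-\Pi_\cK\psi^0$ is a combination of eigenvectors of $W$ whose eigenvalues satisfy $|z-1|\ge2/(11\tau)$. At these eigenvalues,
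\[
|g(z)|\le\Bigl(\frac{2}{22\tau|z-1|}\Bigr)^\nu\le2^{-\nu}.
\]
The operator $g(W)$ fixes $\cK$. Finally, $(\Pi_\cK\psi^0)_s=\theta\,\Pi_\cN\ket d$ with $\theta=\tau/\sum_{f\in F}w_f\in[1/3,1]$. This proves \eqref{eq:filter}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trim}}
\begin{proof}
\emph{Choice of weights.} Put $\Lambda=2+2\log\mu$. Among the sets with $\gamma(X)<\mu$, choose one that minimizes
\[
\frac{\Lambda\Psi}{N}\,c(\partial X)+\log(\mu-\gamma(X)).
\]
Write $\mu_X=\mu-\gamma(X)$, which is an integer and hence at least $1$. Comparison with the empty set gives
\begin{equation}
c(\partial X)\le\frac{N\log\mu}{\Lambda\Psi}\le\frac N{2\Psi}.
\label{eq:small-boundary}
\end{equation}
Let $u_k=0$ on $X$ and $u_k=\gamma_k/\mu_X$ elsewhere. Since $\Pi_k\preceq\Pi_\cN^\perp$, removing $X$ lowers the bound in \eqref{eq:admissible} by at most $\gamma(X)$. Hence $\sum_ku_k\Pi_k\succeq\Pi_\cN^\perp$.

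\emph{Cut condition.} Let $S\ne\emptyset$ satisfy $u(S)\le u(\gV)/2$. Then $\gamma(\gV\setminus S)\ge(\Gamma-\mu)/2\ge\mu$, so \eqref{eq:delivery} gives $|S|\le\Psi c(\partial S)$.

If $u(S)<1$, then $X\cup S$ is a competitor in the minimization, with remaining gap $\mu_X(1-u(S))$. Its boundary has capacity at most $c(\partial X)+c(\partial S)$. Minimality gives
\[
\frac{\Lambda\Psi}{N}\,c(\partial S)\ge-\log(1-u(S))\ge u(S).
\]
If $u(S)\ge1$, then the partition $(X,\,S\setminus X,\,\gV\setminus(S\cup X))$ is allowed in \eqref{eq:solving}. Therefore
\[
\frac N\Psi\le c(\partial X)+\frac{c(\partial S)}{\sqrt{u(S)}},
\]
and \eqref{eq:small-boundary} gives $N\sqrt{u(S)}\le2\Psi c(\partial S)$. In both cases, $N\varphi(u(S))\le\Lambda\Psi c(\partial S)$. Since $(\Lambda+1)\Psi\le\Psi'$, this proves \eqref{eq:trim}.

\emph{Total weight.} By \eqref{eq:nondegenerate}, $u(\gV)\ge4$ and $u_k\le2u(\gV)/3$ for all $k$. The nodes with $u_k\le u(\gV)/2$ thus have total weight at least $u(\gV)/3\ge1$. By \eqref{eq:trim}, each of them satisfies $\varphi(u_k)\le\Delta\Psi'/N$. The function $\varphi$ is increasing and subadditive, so $\sqrt{u(\gV)/3}\le\Delta\Psi'$.
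\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\emph{Expected loads.} Consider a walker launched by node $j$, before the decision to discard it. Put $\omega_k=0$ for nodes without a terminal, so that $\E\,\omega_k=\ell u_k$. Let $\lambda_e(j)$ be the sum of the weights $w_f$ over the edges of $\cT$ that are copies of $e\in\gE$.

Condition on the spanning tree. For one of its edges $e$, choose the side $S_e$ with $u(S_e)\le u(\gV)/2$. The source lies on this side exactly when $j'\in S_e$. By \eqref{eq:edge-weight}, the weight of the edge is at most $\sqrt{\omega(S_e)}+\mathbf 1\{j'\in S_e\}$.

The mass $\omega(S_e)$ is zero or at least one, so $\sqrt{\omega(S_e)}\le\omega(S_e)$. Together with Jensen's inequality, this gives $\E\sqrt{\omega(S_e)}\le\ell\varphi(u(S_e))$. By \eqref{eq:trim}, the expected weight is at most
\[
\ell\varphi(u(S_e))+\frac{|S_e|}N\le\frac{\ell\Psi'}N\,c(\partial S_e).
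\]
Averaging with (R1), the spanning tree contributes $O(\ell\Psi'c_eN^{-1}\log^2N)$ to $\E\,\lambda_e(j)$.

Each edge of the attached path has weight at most one. By (R2) and \eqref{eq:psi-range}, the path has length $O(\Delta\Psi\log N)$. The probabilities that it uses $e$, summed over $j$, total $O(c_e\Psi\log N)$. Now use $\sum_ec_e\le N\Delta$ and the bound on $u(\gV)$ in Lemma~\ref{lem:trim}. For $C$ large enough, we obtain
\begin{equation}
\sum_{j\in\gV}\E\,\lambda_e(j)\le Zc_e,\qquad
\E\sum_{f\in\cT}w_f\le\Delta Z,\qquad
\E\sqrt{1+\omega(\gV)}\le\Delta Z.
\label{eq:loads}
\end{equation}
By Markov's inequality and \eqref{eq:parameters}, each walker is discarded with probability at most $1/2$.

\emph{Accuracy with unlimited lists.} We use the matrix Chernoff bound \cite{Tropp2012}. It applies to a sum of independent positive semidefinite matrices, each of norm at most one, in dimension at most $d$. If the mean of the sum is $\succeq\ell I$, then the sum is $\succeq\ell I/2$ except with probability $de^{-\ell/8}$.

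Apply this to $\sum_k\omega_k\Pi_k$ on $\cN^\perp$, splitting each deterministic term into pieces of norm at most one. By Lemma~\ref{lem:trim}, the hypothesis of \eqref{eq:filter} fails for a given walker with probability at most $\varepsilon/(4nNJ)$. It therefore holds for all walkers except with probability $\varepsilon/4$.

Each walker is retained, satisfies this hypothesis, and passes its test with probability at least $(1/2-1/4)/25=1/100$. Walkers are independent. Hence every output register has a successful walker except with probability $nNe^{-J/100}\le\varepsilon/4$. Given the shared randomness and the test outcomes, the selected outputs are in a product state. Outside the two exceptional events, its trace distance from the target is at most $9nN2^{-\nu}\le\varepsilon/4$.

\emph{Multiplexing.} For each walker, each node has a register spanned by a vacuum state and the basis states that it currently hosts. Exactly one of these $N$ registers is occupied. Local reflections act as the identity on the vacuum, so their tensor product implements $R_\pm$.

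At a move, a node replaces each departing walker by the vacuum and writes it into a list for the appropriate link. An entry holds the walker's index, tree edge, counter, and $d$-level register. The list for $e$ is sorted by index and padded to $Bc_e$ entries, with $B$ chosen below. The receiver unpacks the list and leaves it blank.

When no list overflows, both operations are injective on basis states. For unpacking, this is because the tree edge of a walker determines whether it has just arrived, and over which link. Both operations therefore extend to local unitaries. They implement the move exactly on the subspace where each link $e$ is used by at most $Bc_e$ walkers.

Consider any move in the run with unlimited lists. For fixed shared randomness, the state is a product over walkers, and the trees are drawn independently. Averaged over the trees, the number of walkers on $e$ is thus distributed as a sum of independent Bernoulli variables. By \eqref{eq:occupation} and \eqref{eq:loads}, its mean is at most
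\[
\frac{49}{\tau}\,nJ\sum_{j\in\gV}\E\,\lambda_e(j)\le13c_e.
\]
For $B\ge78$, the scalar Chernoff bound shows that this number exceeds $Bc_e$ with probability at most $2^{-B}$. The overflow subspace therefore has average probability at most $N^22^{-B}$.

There are at most $44\tau\nu$ moves. Replace them one at a time by their bounded versions. Each replacement changes the state vector by at most twice the overflow amplitude. By Jensen's inequality, the average total error is at most $88\tau\nu N2^{-B/2}$. This is at most $\varepsilon/4$ for some $B=O(\log(N\tau\nu/\varepsilon))$. The four errors add up to at most $\varepsilon$.

\emph{Number of rounds.} A list entry has $O(\log(dnNJ\tau\nu))$ qubits, so a move takes $O(B\log(dnNJ\tau\nu))$ rounds. By \eqref{eq:psi-range} and \eqref{eq:parameters}, the total is $\tO(\tau)=\tO((n+\Delta)\Psi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
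\begin{proof}
\emph{Hard equations.} Fix integers $M,L\ge1$ and arrays $y,y'\in\{0,1\}^{M\times L}$. Let $z_i=\bigoplus_{j=1}^Ly_{ij}y'_{ij}$ be their $M$ inner products. We encode the computation of $z$ in an equation with $8ML$ unknowns.

Write a vector as $v=(v_0,\ldots,v_{2L})$, where $v_0\in\sC$ is the homogenizing coordinate. For $t\ge1$, $v_t$ lies in the span of $\ket{i,a,b}$ with $1\le i\le M$ and $a,b\in\{0,1\}$. Define isometries by
\[
\begin{aligned}
U_1&:\ 1\mapsto M^{-1/2}\textstyle\sum_i\ket{i,y_{i1},0},\\
U_{2j}&:\ \ket{i,a,b}\mapsto\ket{i,a,b\oplus ay'_{ij}} &&(1\le j\le L),\\
U_{2j-1}&:\ \ket{i,a,b}\mapsto\ket{i,a\oplus y_{i,j-1}\oplus y_{ij},b} &&(2\le j\le L).
\end{aligned}
\]
Let $p_0=1/2$, $p_{2L}=1/4$, and $p_t=1/(8L-4)$ otherwise. These numbers sum to one. With $\hat v_t=v_t/\sqrt{p_t}$, impose the equations
\[
C_tv:=\hat v_t-U_t\hat v_{t-1}=0,\qquad 1\le t\le2L.
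\]
Their kernel is spanned by the unit vector $\xt$ with blocks $\sqrt{p_t}\,U_t\cdots U_1(1)$. The solution is unique and has norm one. The last block of $\xt$ is $(4M)^{-1/2}\sum_i\ket{i,y_{iL},z_i}$.

Let $\Pi_{\rm A}$ and $\Pi_{\rm B}$ be the row-space projectors of the equations with odd and even $t$, respectively. The first depends only on $y$, and the second only on $y'$. Equations of the same parity involve disjoint blocks, and $\|C_t\|^2\le1/p_t+1/p_{t-1}\le16L$. Hence
\[
\Pi_{\rm A}+\Pi_{\rm B}\succeq\frac1{16L}\sum_tC_t^\dagger C_t.
\]
Telescoping and Cauchy--Schwarz give
\[
\|v-\hat v_0\xt\|^2=\sum_tp_t\|\hat v_t-U_t\cdots U_1\hat v_0\|^2\le2L\sum_t\|C_tv\|^2.
\]
Combining the two estimates,
\begin{equation}
\Pi_{\rm A}+\Pi_{\rm B}\succeq\frac{I-\proj{\xt}}{32L^2}.
\label{eq:clock-gap}
\end{equation}
If $m>8ML$, both groups of equations also set the extra unknowns to zero, which preserves \eqref{eq:clock-gap}.

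\emph{Decoding.} Measure $32M$ exact copies of $\xt$ in the computational basis. With probability $1/4$, each copy reveals a uniform index $i$ and the bit $z_i$. A given index is missed with probability at most $e^{-8}$. By Markov's inequality, more than $M/32$ indices are missed with probability at most $32e^{-8}<0.011$.

Now consider a group of nodes holding $32M$ outputs of a protocol with error $1/3$. With probability at least $0.65$, it misses at most $M/32$ indices and all the bits it obtains are correct. By guessing the remaining bits, it produces $\hat z$ with
\begin{equation}
\Pr[\hat z=z]\ge2^{-1-M/32}.
\label{eq:decode}
\end{equation}

\emph{A three-party inequality.} Let $y,y'$ be uniformly random, and let $(X,S,S')$ be a partition of $\gV$. Suppose that the rows in $S$ depend only on $y$ and those in $S'$ only on $y'$. The rows in $X$ may depend on both. Suppose that $X$ sends at most $q$ qubits to the other nodes, that $S$ and $S'$ exchange at most $q'$ qubits, and that $S$ or $S'$ achieves \eqref{eq:decode}. We claim that
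\begin{equation}
q+q'/L=\Omega(M)
\label{eq:three-party}
\end{equation}
whenever $M$ exceeds an absolute constant $M_0$.

Apply an independent uniformly random Pauli operator to every qubit leaving $X$. All these operators are the identity with probability at least $4^{-q}$. The success probability is therefore still at least $2^{-1-M/32-2q}$. On the other hand, the qubits from $X$ are now maximally mixed and independent of everything else. The groups $S$ and $S'$ can generate them locally and discard their own messages to $X$. This gives a two-party protocol with prior entanglement and $q'$ qubits of communication.

For an absolute constant $C_0$, a $\pm1$ output of such a protocol has correlation at most $2^{C_0(q'+1)-r/2}$ with the inner product of two uniform $r$-bit strings. This is the discrepancy bound for entanglement-assisted protocols \cite{LS2009}; see also \cite[Equation~(1.1) and Fact~2.3]{Sherstov2012}. Expand
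\[
\Pr[\hat z=z]=2^{-M}\sum_{A\subseteq\{1,\ldots,M\}}\E\,(-1)^{\sum_{i\in A}(\hat z_i+z_i)}.
\]
By Hoeffding's inequality, the sets with $|A|\le M/4$ form a fraction at most $e^{-M/8}$ of all sets. For any other $A$, fix the inputs outside $A$ and apply the discrepancy bound with $r=|A|L$. This gives
\[
\Pr[\hat z=z]\le e^{-M/8}+2^{C_0(q'+1)-ML/8}.
\]
If $C_0(q'+1)\le ML/16$, the right side is at most $2^{1-M/16}$, which forces $q\ge M/64-1$. Otherwise $q'>ML/(16C_0)-1$. This proves \eqref{eq:three-party}.

In a protocol with $T$ rounds, we can take $q=Tc(\partial X)$ and $q'=2Tc(S,S')$.

\emph{Delivery term.} Let $X$ attain \eqref{eq:delivery}. Take $L=1$ and $M=\lfloor n(N-|X|)/32\rfloor$. If $M\le M_0$, then $n\Pd=O(1)$, and $T\ge1$ suffices. Otherwise, give every node of $X$ rows with projector $I-\proj{\xt}$, and give the other nodes no rows. This equation is admissible because $\gamma(X)\ge\mu$. Applying \eqref{eq:three-party} with $S=\emptyset$ and $S'=\gV\setminus X$ gives $T=\Omega(n\Pd)$.

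\emph{Solving term.} Let $(X,S,S')$ attain \eqref{eq:solving}, and put $\sigma=\gamma(S)/(\mu-\gamma(X))\ge1$. Two cases reduce to the delivery term. If $|X|>N/2$, then $\gamma(\gV\setminus X)\ge\mu$ gives
\[
\Pd\ge\frac N{2c(\partial X)}\ge\frac{\Ps}2.
\]
If $|X|\le N/2$, one of $S,S'$ has at least $N/4$ nodes. Its complement has weight at least $\mu$ and boundary capacity at most $c(\partial X)+c(S,S')$. When $\sigma<32$, this gives $\Pd\ge\Ps/(4\sqrt{32})$.

It remains to treat $|X|\le N/2$ and $\sigma\ge32$. Take $L=\lfloor\sqrt{\sigma/32}\rfloor$ and $M=\lfloor nN/128\rfloor$, which exceeds $M_0$ by assumption. Give the nodes of $X$, $S$, and $S'$ the projectors $I-\proj{\xt}$, $\Pi_{\rm A}$, and $\Pi_{\rm B}$, respectively. By \eqref{eq:clock-gap} and $\gamma(S')\ge\gamma(S)$,
\[
Q\succeq\Bigl(\gamma(X)+\frac{\gamma(S)}{32L^2}\Bigr)\Pi_\cN^\perp\succeq\mu\,\Pi_\cN^\perp.
\]
The equation is admissible, and the larger of $S,S'$ holds at least $32M$ outputs. Hence \eqref{eq:three-party} gives
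\[
T\Bigl(c(\partial X)+\frac{c(S,S')}{\sqrt\sigma}\Bigr)=\Omega(nN),
\]
which is $T=\Omega(n\Ps)$. Finally, $\sigma\le\Gamma$, so both constructions satisfy $8ML\le nN\sqrt\Gamma\le m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:uniform}}
\begin{proof}
\emph{Reduction to single cuts.} Put $r=N/\kappa^2$, so that $\gamma(S)/\mu=|S|/r$. The lower bound in \eqref{eq:uniform} follows from \eqref{eq:psi-range} and from \eqref{eq:solving} with $X=\emptyset$.

A term of \eqref{eq:delivery} is at most $1/h$ if $|X|>N/2$. Otherwise it is at most $N/c(\partial X)\le\mathcal I(r)$. A term of \eqref{eq:solving} with $|X|\ge r/2$ is at most $N/c(\partial X)\le\sqrt2\,\mathcal I(r/2)$.

If $|X|<r/2$, then $r/2<|S|\le N/2$, and the square root in \eqref{eq:solving} lies between $\sqrt{r/(2|S|)}$ and $1$. Since $c(\partial S)\le c(\partial X)+c(S,S')$, the denominator is at least $c(\partial S)\sqrt{r/(2|S|)}$. The term is again at most $\sqrt2\,\mathcal I(r/2)$.

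\emph{Examples.} On a torus of fixed dimension $D\ge1$ with equal side lengths, the smallest boundary of a set of $a\le N/2$ nodes has size $\Theta(a^{1-1/D})$ \cite{BL1991}. Bounded-degree expanders satisfy the same estimate with $1/D=0$. Thus $1/h=\Theta(N^{1/D})$, and both sides of \eqref{eq:uniform} are of order
\[
\kappa\sqrt N\max_{\max\{1,r\}\le a\le N/2}a^{1/D-1/2}.
\]
The maximum is attained at the upper end for $D=1$ and at the lower end for $D\ge2$. Substituting into \eqref{eq:law} gives Table~\ref{tab:topologies}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flow}}
\begin{proof}
\emph{Construction.} Take the $T$-round protocol of Theorem~\ref{thm:upper} with error $\varepsilon/2$. We run it with local synchronization as in \cite{Awerbuch1985}. The initial state holds the shared randomness and is otherwise blank. On each edge $e$, assign $c_e$ port pairs to each direction. A port is either blank or holds a message qubit with the parity of its round, so three qubits suffice.

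The channel $\Phi_k$ does three things in order. First, it empties the incoming ports into memory. Second, if node $k$ holds all messages of the last round that it executed, it executes its next local operation and queues the outgoing qubits. Third, it loads the oldest queued message of each pair whose outgoing port is blank. After the final local operation, the output registers are left untouched.

Neighbors are never more than one round apart, so the parity identifies the round of a message. All scheduling information is classical and independent of the equation. Once every node has finished, the outputs have the same state as in the protocol.

\emph{Completion time.} In \eqref{eq:flow}, each $\Phi_k$ and each swap is applied at the rings of an independent unit-rate Poisson clock. For a pair directed from $j$ to $k$, consider the clocks of $j$, of $k$, and of the swap. If a message is waiting and four consecutive rings of these clocks are $k,j,\text{swap},k$, then node $k$ reads a message.

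In disjoint unit intervals, this pattern occurs independently and with constant probability. Divide time into windows of length $O(\log(N\Delta T/\varepsilon))$. Except with probability $\varepsilon/2$, the pattern occurs for every pair in each of the first $2T+2$ windows.

Suppose that all nodes have executed round $t$. Until node $k$ advances, only messages of rounds $t$ and $t+1$ can be waiting on a pair directed to $k$. Within two windows, node $k$ therefore holds all messages of round $t$ and advances. By induction, all nodes finish within $2T+2$ windows. This proves (a).

\emph{Lower bound.} Condition on the swap times, which do not depend on the equation. Between swaps, the evolution is a product of local channels, so the flow becomes a protocol with a fixed schedule. Up to time $t$, the counts $q$ and $q'$ in \eqref{eq:three-party} have means $2\beta t\,c(\partial X)$ and $4\beta t\,c(S,S')$. With probability at least $0.9$, both are at most $20$ times their means.

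The decoding event in the proof of Theorem~\ref{thm:lower} has probability at least $0.65$. Hence, for some schedule satisfying both bounds, it has probability at least $1/2$ on uniform inputs. For this schedule, \eqref{eq:decode} and \eqref{eq:three-party} hold. The rest of that proof applies with $T$ replaced by $40\beta t$. Whenever $\Psi=O(\Pd)$, the assumption on $n\Psi$ excludes the case $M\le M_0$. This proves (b).
\end{proof}

\end{document}
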